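# An Ellipsoid Barrier to Learning Disease Evidence from Unaligned Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional disease evidence is obtained by matching hidden disease states across cohorts and conditioning on the directions in which enrollment moves them. We determine when this matching can be done with polynomially many patients. Each cohort is a well-separated mixture of $K$ Gaussians with a common covariance, and the state means depend affinely on $p$ enrollment parameters. For almost every choice of at least $p+2$ enrollment vectors, the evidence is identifiable for all $K$. For fixed dimension and selection rank at least two, its sample complexity then obeys a dichotomy. It is polynomial in $K$ if no ellipsoid passes through the enrollment vectors, and it is $\exp(K^{\Theta(1)})$ otherwise, with constants depending on the design. The lower bound holds even if the design is known and each cohort is clustered perfectly. With Gaussian random designs, $p+2$ cohorts therefore give identification, while polynomial sample complexity takes $\Theta(p^2)$ cohorts. One cohort inside the convex hull of the others removes the barrier.

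## 1 Introduction

Clinical cohorts enroll different patients, and a model can mistake an enrollment pattern for a sign of disease. Zhu et al. [1] separate the two without observing the disease state. They describe each cohort by a Gaussian mixture, match its components to those of the other cohorts, and condition on the directions in which matched components differ. The likelihood ratio that remains is their conditional disease evidence.

The delicate step is the matching. Components with different covariances can be recognized in every cohort. When the covariance is shared, as it is when disease only shifts physiological levels, the means are the only guide. For this case, Proposition 1 of [1] covers three states in one symmetric arrangement, moved by one enrollment parameter. Its guarantee concerns population laws.

A study may have many disease subtypes, and its sites may differ in several enrollment characteristics. This raises the question: *For which collections of cohorts can the evidence about many unaligned states be learned from polynomially many patients?*

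Outside a null set of designs, the answer depends only on whether the cohorts' enrollment vectors lie on an ellipsoid. If they do not, a wrong matching leaves a discrepancy of inverse polynomial size. If they do, moving states can take over one another's positions to within $\varepsilon$ using only $\mathrm{polylog}(1/\varepsilon)$ states. This happens even on designs where no finite number of states can do so exactly.

We make three contributions, all for Gaussian states with a common covariance and affine enrollment effects. (i) We prove a stretched-exponential sample lower bound for every design that lies on an ellipsoid and imposes independent conditions on quadratic polynomials, for selection rank at least two (Section 4). (ii) We give an estimator that needs no knowledge of the design and yields the complementary upper bounds (Section 5). With one enrollment parameter, it works from any three distinct cohorts and for any number of states. (iii) For Gaussian random designs, we place the transition to polynomial sample complexity between $(1/4-o(1))p^2$ and $(1/2+o(1))p^2$ cohorts.

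## 2 Related work

### 2.1 Learning and aligning mixtures

A Gaussian mixture determines its unordered components [2]. Moitra and Valiant [3] show that estimating them can require exponentially many samples in $K$, using overlapping components. Regev and Vijayaraghavan [4] show that separation of order $\sqrt{\log K}$ makes the sample complexity polynomial. Our hard instances are separated in every cohort, so their difficulty comes entirely from alignment.

Exact uniqueness under unknown correspondences has been studied for clusterwise regression [5] and unlabeled principal component analysis [6]. With observed labels, linearly many environments recover an invariant subspace [7]. We know of no earlier superpolynomial sample lower bound for aligning separated mixtures on a fixed identifying design.

### 2.2 Balanced arrays and transitive sets

An exact failure of alignment maps the design affinely into an orbit of a permutation group. The closest earlier results concern such maps. Leader, Russell and Walters [8] and Eberhard [9] prove that almost every set of $p+2$ points on a sphere in $\mathbb R^p$ admits no nonconstant affine map into a finite transitive set. Our generic identification statement uses Eberhard's rank argument, which we make quantitative. The same arrays occur in Smyth's problem on linear relations among Galois conjugates [10], solved over $\mathbb Q$ by Ellenberg and Hardt [11]. Those works ask when exactly balanced arrays exist. We construct very small, nearly balanced arrays where exact ones do not exist.

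### 2.3 Positivity and ellipsoid fitting

Our construction passes from pointwise positivity to nonnegative coefficients. This idea goes back to Bernstein and Pólya, and its form for linear systems is due to Einsiedler, Mouat and Tuncel [12]; see also [13]. We prove the one-sided version with polynomial growth that is needed here. To separate components, we adapt the switching sets of discrete tomography [14]. The corollary for random designs uses the recent resolution of the ellipsoid fitting conjecture [15], [16], [17].

## 3 Problem formulation

**Data-generating model.** A *design* $\kappa$ consists of $E\ge2$ distinct enrollment vectors $\kappa_1,\dots,\kappa_E\in\mathbb R^p$. After whitening the common covariance, cohort $e$ has density

$$
p_e(z)=\sum_{s=1}^K\pi_{es}\,\mathcal N(z;\mu_{es},I_d),\qquad \mu_{es}=a_s+B_s\kappa_e, \tag{1}
$$

with positive weights and distinct components. The structural model of [1] has means of this form with $p=1$. The selection subspace is

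$$
\mathcal U=\operatorname{span}\{\mu_{es}-\mu_{1s}:e,s\}.
$$

The projection $m_s$ of $\mu_{es}$ onto $\mathcal U^\perp$ does not depend on $e$. With state 1 as baseline, the conditional evidence of [1] is

$$
T_s(z)=(m_s-m_1)^\top z-\tfrac12\big(\|m_s\|^2-\|m_1\|^2\big). \tag{2}
$$

**How designs differ.** A design lies on a *convex quadric* if some polynomial $x^\top Ax+b^\top x+c$ with $A\succeq0$ and $A\ne0$ vanishes at every $\kappa_e$. It lies on an *ellipsoid* if one can take $A\succ0$. It is *quadratically independent* if polynomials of degree at most two can take arbitrary values on it.

**Problem.** Fix $1\le r<d$ and put $R=\sqrt d+2\sqrt{\log(100K)}$. We consider models (1) satisfying three conditions.

- **(C1)** No state is rare: $\pi_{es}\ge1/(2K)$.
- **(C2)** States are separated: $\|\mu_{es}-\mu_{es'}\|\ge8R$ for $s\ne s'$.
- **(C3)** Selection is substantial: $\dim\mathcal U=r$, and $\max_{e,s}|u^\top(\mu_{es}-\mu_{1s})|\ge1$ for every unit vector $u\in\mathcal U$.

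The learner receives $n$ independent unlabeled observations from each cohort. Let $n_K(\kappa)$ be the least $n$ for which some estimator satisfies $\|P_{\hat{\mathcal U}}-P_{\mathcal U}\|_{\rm op}\le1/4$ with probability at least $3/4$ in every such model. Here $P$ denotes orthogonal projection, and the estimator may know $\kappa$, $K$ and $r$. Throughout, $K\ge2$, and constants $c,C>0$ may depend on $\kappa$ and $d$ but not on $K$.

**Alignment margin.** Let $L=\{(\alpha+\beta^\top\kappa_e)_e:\alpha\in\mathbb R,\ \beta\in\mathbb R^p\}\subseteq\mathbb R^E$. An *array* is a matrix $y=(y_{se})$ whose rows lie in $L$. Projecting the means in (1) onto any direction gives an array. Define its spread and mismatch by

$$
\operatorname{spr}(y)=\max_{s,e}|y_{se}-y_{s1}|,\qquad
\operatorname{mis}(y)=\min_{\sigma}\max_{s,e}|y_{\sigma_e(s),e}-y_{s1}|,
$$

where each $\sigma_e$ permutes the rows and $\sigma_1$ is the identity. The spread measures how far states move. The mismatch measures how much of that movement remains visible after relabeling. The *margin* is

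$$
\delta_K(\kappa)=\inf\{\operatorname{mis}(y): y\text{ has }K\text{ rows and }\operatorname{spr}(y)=1\}.
$$

It is at most one. Appending constant rows shows that it is nonincreasing in $K$.

### 3.1 An exact example with four cohorts

Let $b=(\sqrt5-1)/2$ and take the design $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-b)$. Its margin is positive for every $K$ (Appendix A.3). For $K=2k+2$, consider the rows

$$
(b,\,b,\,b^{-1},\,0),\qquad(1,\,1,\,0,\,b^{-1}),
$$

$$
(b^{i-1},\,b^{i+2},\,b^i,\,b^i),\qquad(b^{i+2},\,b^{i-1},\,b^i,\,b^i),\qquad 0\le i<k.
$$

They lie in $L$ because $b^2+b=1$. They come from the classical dissection of a golden rectangle into squares.

As multisets, columns 1 and 2 agree, and so do columns 3 and 4. After common entries are cancelled, column 1 retains $\{b^k,b^{k+1}\}$ and column 3 retains $\{b^{k-1},0\}$. The mismatch is therefore at most $b^{K/2}$, while the spread is at least one.

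Now fix any separation $\Delta>0$ and compare two planar models with equal weights. In the first, state $s$ has mean $(s\Delta,\,y_{se})$. In the second, it has mean $(\sigma_e(s)\Delta,\,y_{s1})$. Both have selection rank one, and each takes its evidence from the coordinate that the other discards. Their components agree to within $b^{K/2}$.

By Pinsker's inequality, distinguishing them with both error probabilities at most $1/4$ requires $n\ge b^{-K}/4$. For $K=50$ this is about seven billion patients per cohort. The second model need not be affine in the design, so this example only defeats a learner that does not use (1). The theorem below has no such restriction.

## 4 Learning disease evidence without aligned states

We first extend identification to any number of states, then state the sample-size dichotomy, and finally reduce it to bounds on the margin. Proofs are in Appendix A.

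### 4.1 Identifying the evidence for any number of states

**Proposition 1 (Identification).** *Suppose $\delta_K(\kappa)>0$. In every model (1), each relabeling of the components within cohorts yields a selection subspace containing $\mathcal U$. Thus the cohort laws determine $\mathcal U$ as the smallest such subspace. They determine the evidence up to one global permutation and the choice of baseline.*

*The hypothesis holds for all $K$ if the design lies on no convex quadric. It also holds for all $K$ for almost every design with $E\ge p+2$.*

If the $m_s$ are distinct, they also determine the alignment. Three distinct points on a line lie on no convex quadric, so three cohorts suffice when $p=1$.

### 4.2 The ellipsoid barrier

**Theorem 1 (Sample-size dichotomy).** *Fix $2\le r<d$.*

*(i) If the design lies on no convex quadric, then $n_K(\kappa)\le CK^6$.*

*(ii) If the design lies on an ellipsoid and is quadratically independent, then*

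$$
n_K(\kappa)\ge\exp(K^c)\qquad\text{for all sufficiently large }K.
$$

*This holds even with equal weights, with means of norm at most $K^C$, and with each cohort's observations correctly grouped by component.*

*(iii) For $E\ge p+2$, almost every design satisfies the hypothesis of (i) or of (ii), and has $n_K(\kappa)\le\exp(CK^2\log K)$.*

*Both upper bounds also hold for $r=1$.*

For $d=3$ and $r=2$, the lower bound uses two models on the same design. The evidence of one depends only on $z_1$, and that of the other depends only on $z_2$. The learner therefore cannot even tell which coordinate carries the evidence.

### 4.3 From sample size to the alignment margin

**Proposition 2 (The margin governs sample size).**

*(i) $n_K(\kappa)\le CK^2/\delta_K(\kappa)^2$.*

*(ii) If $2\le r<d$, $J\ge2$ and $K\ge J^C$, then $n_K(\kappa)\ge1/\big(16E\,\delta_J(\kappa)^2\big)$, with $1/0=\infty$.*

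**Proposition 3 (Size of the margin).**

*(i) If the design lies on no convex quadric, then $\delta_K\ge cK^{-2}$.*

*(ii) If it lies on an ellipsoid and is quadratically independent, then $\delta_K\le\exp(-K^c)$ for all large $K$.*

*(iii) For almost every design with $E\ge p+2$, $\delta_K\ge\exp(-CK^2\log K)$.*

Proposition 3(ii) is the main step. On a sphere, a Gaussian random affine function has the same distribution in every cohort. A fine discretization of that distribution gives only polynomial accuracy in the number of rows. We instead take finitely many rows and rescale them by products of finitely many ratios below one. Suitable multiplicities cancel every discrepancy above a given scale. Because the rescalings commute, there are only polylogarithmically many scales above $\varepsilon$. The ellipsoid lets us keep the multiplicities polylogarithmic as well.

### 4.4 How many cohorts are needed

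**Corollary 1 (Random and planned designs).** *Fix $2\le r<d$, and let the $\kappa_e$ be independent standard Gaussian vectors.*

*(a) If $E\le p+1$, then almost surely $n_K=\infty$ for all large $K$.*

*(b) Fix $\gamma>0$. If $p+2\le E\le(1-\gamma)p^2/4$, then with probability tending to one as $p\to\infty$, the design identifies the evidence for every $K$ and has $n_K=\exp(K^{\Theta(1)})$ as $K\to\infty$.*

*(c) If $E\ge(p+1)(p+2)/2$, then almost surely $n_K=O(K^6)$.*

*The bound in (c) also holds for any design with one cohort in the interior of the convex hull of the others. Such a design needs only $p+2$ cohorts.*

## 5 An estimator that does not use the design

The estimator takes $K$, $r$ and a tolerance $\eta$ of order $\sqrt{(d+\log E)/n}$. Let $\mathcal A$ be the class of intersections of a ball and a halfspace.

**Fitting each cohort.** Choose a $K$-component mixture with identity covariance that satisfies (C1) and (C2) and is within $\eta/2$ of the empirical law on every set in $\mathcal A$. Call its means $\hat\mu_{es}$.

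**Estimating the selection subspace.** Put $\varepsilon=24K\eta$. Choose an $r$-dimensional subspace $\hat{\mathcal U}$ and a relabeling such that every difference $\hat\mu_{es}-\hat\mu_{1s}$ lies within $2\varepsilon$ of $\hat{\mathcal U}$.

If either step is infeasible, return any subspace. This estimator attains Proposition 2(i). We make no claim about its running time.

## 6 Conclusion

Population identification of conditional disease evidence extends to any number of states from $p+2$ generic cohorts. For selection rank at least two, a polynomial sample guarantee extends to a generic design exactly when no ellipsoid passes through it. When cohorts can be chosen, one with an interior enrollment profile secures that guarantee.

Several cases remain open. The exponent $c$ is not explicit, and we do not classify the null set of designs outside Theorem 1(i) and (ii). The lower bound for a known design needs rank at least two. A factor of two separates the cohort counts in Corollary 1(b) and (c).

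## Appendix A: Proofs

### A.1 Proof of Proposition 3(i)

Let $\mathcal S$ be the space of symmetric matrices $A$ with $(\kappa_e^\top A\kappa_e)_e\in L$. By hypothesis it misses the compact convex set of positive semidefinite matrices of trace one. Separation gives a positive definite matrix

$$
H\in\mathcal S^\perp=\Big\{\sum_ew_e\kappa_e\kappa_e^\top:w\perp L\Big\}.
$$

For the corresponding $w$, every row $y_e=\alpha+\beta^\top\kappa_e$ satisfies $\sum_ew_ey_e^2=\beta^\top H\beta$. This is nonnegative, and it is at least some $c>0$ for every row of spread one.

Take an array of spread one and mismatch $\varepsilon\le1$, attained by $\sigma$. Join row $s$ to each row $\sigma_e(s)$. Keep only the connected component of a row of spread one. Every $\sigma_e$ permutes this component. Adjacent rows have first entries within $2$ of each other, so after a common translation all entries lie in $[-2K,2K]$. Since $\sum_ew_e=0$,

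$$
c\le\sum_s\sum_ew_ey_{se}^2=\sum_ew_e\sum_s\big(y_{\sigma_e(s),e}^2-y_{s1}^2\big)\le4\|w\|_1K^2\varepsilon.\qquad\square
$$

### A.2 Proof of Proposition 3(ii)

An invertible affine change of the design preserves $L$, so assume $\|\kappa_e\|=1$ for all $e$.

For $0<a\le1$, let $[a]$ be the function $\tau\mapsto a^\tau$, extended continuously to the compact interval $[0,\infty]$. These functions are linearly independent and satisfy $[a][a']=[aa']$. Let $\mathcal D$ be the ring of their rational linear combinations, and let $[0]$ be the zero function. For $y\in L$ with $\|y\|_\infty=1$, put

$$
\rho_y=\big([\,|y_1|\,],\dots,[\,|y_E|\,]\big)\in\mathcal D^E.
$$

**Step 1: For each $\tau\in[0,\infty]$, the vectors $\rho_y(\tau)$ positively span $\mathbb R^E/\mathbb R\mathbf 1$.**

The row $v_f=(1-\kappa_f^\top\kappa_e)_e$ vanishes only in column $f$. After normalization, it gives $\rho(0)=\mathbf 1-\mathbf e_f$. The row $\mathbf 1-v_f/2$ has entries in $[0,1]$ and equals one only in column $f$, so it gives $\rho(\infty)=\mathbf e_f$. This settles both endpoints.

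Let $0<\tau<\infty$. If the claim fails, there is $a\in\mathbb R^E\setminus\{0\}$ with $\sum_ea_e=0$ such that

$$
F(y)=\sum_ea_e|y_e|^\tau\ge0\qquad\text{for all }y\in L.
$$

Let $Y_e=g_0+g^\top\kappa_e$, where $(g_0,g)$ is standard Gaussian. Each $Y_e$ has law $\mathcal N(0,2)$, so $\mathbb EF(Y)=0$. Since $Y$ has full support in $L$ and $F$ is continuous, $F$ vanishes on $L$.

If $\tau\ne1$, differentiate $F(\mathbf 1+t\ell)$ twice at $t=0$. This gives $\sum_ea_e\ell_e^2=0$ for all $\ell\in L$. Squares of affine functions span the quadratic polynomials, so quadratic independence forces $a=0$. If $\tau=1$, the function $t\mapsto F(v_f+t\mathbf 1)$ is differentiable at zero only when $a_f=0$, so again $a=0$. Both cases contradict $a\ne0$.

**Step 2: There are a finite set $\Xi$ of normalized rows and elements $w_y\in\mathcal D$ with integer coefficients such that**

$$
\sum_{y\in\Xi}w_y\rho_y\in\mathcal D\mathbf 1,\qquad w_y(\tau)>0\quad\text{for all }y\in\Xi,\ \tau\in[0,\infty]. \tag{3}
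$$

At each $\tau$, finitely many of the vectors in Step 1 already positively span, and they continue to do so nearby. By compactness, one finite set $\Xi$ works for all $\tau$. It contains a nonconstant row.

Let $M$ be the $(E-1)\times|\Xi|$ matrix over $\mathcal D$ with entries $(\rho_y)_e-(\rho_y)_E$. For each $\tau$, the matrix $M(\tau)$ has full row rank and a strictly positive kernel vector. The orthogonal projection $\Pi_\tau$ onto its kernel is therefore continuous in $\tau$. Applying $\Pi_\tau$ to a positive kernel vector at $\tau_0$ gives positive kernel vectors near $\tau_0$. A partition of unity then gives a continuous, strictly positive $\omega(\tau)\in\ker M(\tau)$ on all of $[0,\infty]$.

By the Weierstrass theorem, there is a vector $\tilde\omega$ of rational polynomials in $2^{-\tau}$ so close to $\omega$ that $\Pi_\tau\tilde\omega(\tau)$ is strictly positive everywhere. With $G=MM^\top$, set

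$$
w=\det(G)\,\tilde\omega-M^\top\operatorname{adj}(G)\,M\tilde\omega\in\mathcal D^\Xi.
$$

Then $Mw=0$, and $w(\tau)=\det G(\tau)\,\Pi_\tau\tilde\omega(\tau)$ is strictly positive. Clearing denominators proves (3).

The coefficients of $w_y$ may still be negative. The next two steps turn them into multiplicities.

**Step 3: There are $\lambda_1,\dots,\lambda_m\in(0,1)$ and integer polynomials $P_y$, strictly positive on $[0,1]^m$, with $w_y=P_y([\lambda_1],\dots,[\lambda_m])$.**

Write $w_y(\tau)=c_{y0}+\sum_ic_{yi}e^{-\tau u_i}$, using a common nonempty finite list of exponents $u_i>0$. Let $V$ be their rational span, of dimension $m$. Let $\iota\in\operatorname{Hom}_{\mathbb Q}(V,\mathbb R)\cong\mathbb R^m$ be the inclusion. Consider its open convex neighborhood

$$
\mathcal O=\{\phi:|\phi(u_i)-u_i|<\gamma u_i\text{ for all }i\},\qquad0<\gamma<1.
$$

For $\phi\in\mathcal O$ and $\tau\ge0$,

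$$
|e^{-\tau\phi(u_i)}-e^{-\tau u_i}|\le\gamma\tau u_i\,e^{-(1-\gamma)\tau u_i}\le\frac{\gamma}{1-\gamma}.
$$

Each $w_y$ has a positive minimum on $[0,\infty]$. For small $\gamma$ there is therefore $c_0>0$ with

$$
c_{y0}+\sum_ic_{yi}e^{-\tau\phi(u_i)}\ge c_0\qquad(y\in\Xi,\ \phi\in\mathcal O,\ \tau\ge0). \tag{4}
$$

Choose a basis $\phi_1,\dots,\phi_m\in\mathcal O$ of which $\iota$ is a strictly positive combination. This is an open condition, so the $\phi_l$ can be taken rational-valued. Multiply them by positive integers so that every $\phi_l(u_i)$ is a positive integer. Write $\iota=\sum_lt_l\phi_l$ with $t_l>0$, and define

$$
\lambda_l=e^{-t_l},\qquad P_y(x)=c_{y0}+\sum_ic_{yi}\prod_lx_l^{\phi_l(u_i)}.
$$

Then $P_y([\lambda_1],\dots,[\lambda_m])=w_y$. For $x\in(0,1]^m$, the functional $\sum_l\log(1/x_l)\,\phi_l$ is a nonnegative multiple of an element of $\mathcal O$. Hence $P_y(x)\ge c_0$ by (4). Continuity extends this bound to $[0,1]^m$.

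**Step 4: For some $N$, each of the following series has nonnegative integer coefficients:**

$$
W_y(x)=\frac{P_y(x)}{\prod_l(1-x_l)^N}=\sum_{k\in\mathbb Z_{\ge0}^m}\nu_{y,k}\,x^k. \tag{5}
$$

For large $N$, expand $P_y$ in the Bernstein basis $\prod_l\binom N{\alpha_l}x_l^{\alpha_l}(1-x_l)^{N-\alpha_l}$. In terms of falling factorials, the coefficient of a fixed monomial $x^j$ at index $\alpha$ is

$$
\prod_l\frac{(\alpha_l)_{j_l}}{(N)_{j_l}}=(\alpha/N)^j+O(1/N),
$$

uniformly in $\alpha$. The coefficients of $P_y$ are thus $P_y(\alpha/N)+O(1/N)$, which are positive for large $N$. Fix such an $N$ for all $y\in\Xi$. Then $W_y$ is a positive combination of products of powers of $x_l/(1-x_l)$, so $\nu_{y,k}\ge0$. Integrality follows from (5).

**Step 5: Truncation.**

Form an infinite array containing $\nu_{y,k}$ copies of each of the rows $\lambda^ky$ and $-\lambda^ky$, where $\lambda^k=\prod_l\lambda_l^{k_l}$. Work in the ring of formal sums of symbols $[a]$ having finitely many terms above each positive threshold. In this ring,

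$$
\sum_yW_y([\lambda_1],\dots,[\lambda_m])\,\rho_y=\prod_l(1-[\lambda_l])^{-N}\sum_yw_y\rho_y.
$$

By (3), all $E$ coordinates of this vector agree. The coefficient of $[a]$ in coordinate $e$ counts the occurrences of $a$ in column $e$, and also those of $-a$. Every nonzero value therefore occurs equally often in all columns.

Keep the rows with $\lambda^k>\varepsilon$. All entries of the discarded rows lie in $[-\varepsilon,\varepsilon]$. Each value outside this interval still occurs equally often in every column. The remaining entries are equal in number, so they can be matched with error at most $2\varepsilon$.

For small $\varepsilon$, the array contains a fixed nonconstant row, because no $W_y$ is zero. Its spread is thus bounded below. Every retained index has $k_l\le C\log(1/\varepsilon)$, and the first $q+1$ coefficients of $(1-x)^{-N}$ sum to $\binom{q+N}{N}$. By (5), the array has at most $C\log^{mN}(1/\varepsilon)$ rows. Consequently,

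$$
\delta_K\le C\exp\big(-cK^{1/(mN)}\big).\qquad\square
$$

### A.3 Proof of Proposition 3(iii) and positivity in the example

The rank argument follows [9]. Fix $K$ and $\sigma$. Write $y_{se}=\alpha_s+\beta_s^\top\kappa_e$ and $\theta=(\alpha_s,\beta_s)_s$, and define

$$
M_\sigma(\kappa)\,\theta=\big(y_{\sigma_e(s),e}-y_{s1}\big)_{s,e}.
$$

The entries of $M_\sigma$ are affine in $\kappa$, with bounded integer coefficients. The kernel vectors with all $\beta_s=0$ form a space $Z_\sigma$ that does not depend on $\kappa$.

A design with one cohort in the interior of the convex hull of the others lies on no convex quadric. To see this, write that cohort as $\kappa_f=\sum_{e\ne f}t_e\kappa_e$, with positive $t_e$ summing to one. If $q$ vanishes on the design and has quadratic part $A\succeq0$, then

$$
0=\sum_{e\ne f}t_eq(\kappa_e)-q(\kappa_f)=\sum_{e\ne f}t_e(\kappa_e-\kappa_f)^\top A(\kappa_e-\kappa_f).
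$$

The differences span $\mathbb R^p$, so $A=0$.

Such designs exist when $E\ge p+2$, and Appendix A.1 gives $\ker M_\sigma=Z_\sigma$ for them. Put $h=K(p+1)-\dim Z_\sigma$. Some $h\times h$ minor $D_\sigma(\kappa)$ is then a nonzero integer polynomial of degree at most $h$.

Wherever $D_\sigma\ne0$, the kernel is $Z_\sigma$. Every $\theta$ is then congruent modulo $Z_\sigma$ to a vector supported on the columns of this minor. Cramer's rule gives

$$
\operatorname{spr}(y)\le\frac{e^{CK\log K}}{|D_\sigma(\kappa)|}\,\|M_\sigma(\kappa)\theta\|_\infty. \tag{6}
$$

It remains to bound the minors from below. Let $\kappa$ be uniform on $[-B,B]^{pE}$ with $B\ge1$, and let $0<t<1$. Every nonzero integer polynomial $D$ of degree at most $h$ satisfies

$$
\Pr(|D|<t^h)\le ht.
$$

This follows by induction on the number of variables. Suppose $D$ has degree $j$ in the last variable. Its leading coefficient has modulus at least $t^{h-j}$ except with probability $(h-j)t$. Given the other variables, the last one is within $t$ of a root with probability at most $jt$.

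Take $t=(K!)^{-E}K^{-3}$ and sum over $\sigma$. The resulting probabilities are $O(K^{-2})$. By the Borel–Cantelli lemma, almost every design has $|D_\sigma|\ge\exp(-CK^2\log K)$ for all $\sigma$ and all large $K$. Almost surely none of the finitely many remaining minors vanishes. Inequality (6) proves the claim, since $B$ is arbitrary. $\square$

For the design of Section 3.1, conjugation in $\mathbb Q(\sqrt5)$ replaces its fourth point by $(0,(1+\sqrt5)/2)$. The third point then lies inside the triangle formed by the others. Conjugation preserves the nonvanishing of minors, so (6) gives $\delta_K>0$ for every $K$.

### A.4 Proof of Proposition 2(i)

**Lemma 1.** *Suppose two $K$-component mixtures with identity covariance satisfy (C1) and (C2), and differ by at most $\eta\le1/(100K)$ on every set in $\mathcal A$. Then their means can be matched to within $24K\eta$.*

*Proof.* Denote their parameters by $(\pi_s,\mu_s)$ and $(\pi'_s,\mu'_s)$. A standard Gaussian vector has norm above $R$ with probability at most $\zeta=(100K)^{-2}$.

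The second mixture gives the ball $B(\mu_s,R)$ mass at least $(1-\zeta)/(2K)-\eta>\zeta$. It therefore has a mean within $2R$ of $\mu_s$. By separation this defines a bijection, and we relabel accordingly. The balls $\mathcal B_s=B(\mu_s,3R)$ are disjoint.

Define

$$
\chi_s=\pi_s\mathcal N(\mu_s,I)-\pi'_s\mathcal N(\mu'_s,I),\qquad
\alpha_s=|\pi_s-\pi'_s|,\qquad
\beta_s=\pi_s\min(1,\|\mu_s-\mu'_s\|).
$$

Let $h_s$ be the supremum of $|\chi_s(H)|$ over halfspaces $H$. Halfspaces exhausting $\mathbb R^d$ give $h_s\ge\alpha_s$. The halfspace bisecting the two means gives $h_s\ge\beta_s/3-\alpha_s$. Hence $\beta_s\le6h_s$.

Every Gaussian centered on the segment from $\mu_s$ to $\mu'_s$ has mass at most $\zeta$ outside $\mathcal B_s$. Differentiating along the segment and applying Cauchy–Schwarz bounds the $L^1$ distance between the endpoint densities outside $\mathcal B_s$ by $\sqrt\zeta\,\|\mu_s-\mu'_s\|$. That distance is also at most $2\zeta$. Thus

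$$
|\chi_s|(\mathcal B_s^c)\le2\sqrt\zeta\,(\alpha_s+\beta_s)\le0.14\,h_s/K.
$$

Choose $s$ with the largest $h_s$. Evaluating $\sum_j\chi_j$ on the sets $\mathcal B_s\cap H$ gives $\eta\ge0.86\,h_s$. Every $\beta_j$ is therefore at most $12\eta$. By (C1), $\min(1,\|\mu_j-\mu'_j\|)\le24K\eta<1$. $\square$

The class $\mathcal A$ has VC dimension $O(d)$. Take $\eta=C_0\sqrt{(d+\log E)/n}$ with a suitable absolute constant $C_0$. By the VC inequality, with probability at least $3/4$, every empirical cohort law is within $\eta/2$ of its population law on $\mathcal A$.

Suppose this event occurs and $\eta\le\delta_K/(400K)$. By Lemma 1, all fitted means have error at most $\varepsilon=24K\eta$. The true subspace and labeling are then feasible in the second step of the estimator.

For a unit vector $v\perp\hat{\mathcal U}$, the array $(v^\top\mu_{es})$ has mismatch at most $4\varepsilon$. By (C3), its spread is at least $\|P_{\mathcal U}v\|$. The two subspaces have equal dimension, so

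$$
\|P_{\hat{\mathcal U}}-P_{\mathcal U}\|_{\rm op}=\max_{v\perp\hat{\mathcal U},\,\|v\|=1}\|P_{\mathcal U}v\|\le\frac{96K\eta}{\delta_K}\le\frac14.
$$

The condition on $\eta$ holds once $n\ge CK^2/\delta_K^2$. $\square$

### A.5 Proof of Proposition 2(ii)

A nearly balanced array can have repeated or very close entries. We separate them with a further coordinate that is affine in the design but does not disclose the matching.

**Lemma 2.** *For $J\ge2$, there are sets $\mathcal T(j)\subset L$, indexed by $j\in\{1,\dots,J\}^E$, with the following properties.*

1. *They have a common size at most $J^C$, and their entries have modulus at most $J^C$.*
2. *Evaluation in column $e$ maps $\mathcal T(j)$ bijectively onto a set $Q_e(j_e)$ that depends only on $e$ and $j_e$.*
3. *The sets $Q_e(1),\dots,Q_e(J)$ are disjoint, and distinct points of their union are at least one apart.*

*Proof.* The design points are distinct. We can therefore choose $v_f\in L$ vanishing only in column $f$, with all other entries of modulus in $[1,V]$ for some $V$.

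Encode each label by $h=\lceil\log_2J\rceil$ bits. Assign the powers $(2V+1)^1,(2V+1)^2,\dots$ in any order to the triples $(e,i,f)$ with $f\ne e$ and $1\le i\le h$. Call these numbers $q_{eif}$. Let $\mathcal T(j)$ consist of the rows

$$
\sum_{e,i,f}x_{eif}\,q_{eif}\,v_f,\qquad x_{eif}\in\{0,1\},\qquad\sum_{f\ne e}x_{eif}\equiv\operatorname{bit}_i(j_e)\pmod2\quad\text{for all }e,i.
$$

The entry in column $g$ depends only on the bits with $f\ne g$, which we call visible. Different visible patterns give entries at least one apart, because the largest differing power dominates the others.

For $e=g$, all bits in the block $(e,i)$ are visible, and their parities determine $j_g$. For $e\ne g$, exactly one bit in each block is hidden. The visible bits of that block are unconstrained, and parity determines the hidden one. This proves properties 2 and 3. There are $hE(E-1)$ triples and each set has $2^{hE(E-2)}$ elements, which proves property 1. $\square$

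Take an array with $J$ rows, spread one and mismatch $\varepsilon$, attained by $\sigma$. Put $\Delta=8R$. Define two planar families of state means, both affine in the design.

- The *moving family* has means $(4y_{se},\,\Delta t_e)$, for each $s$ and each $t\in\mathcal T(\sigma_1^{-1}(s),\dots,\sigma_E^{-1}(s))$.
- The *frozen family* has means $(4y_{j1},\,\Delta t_e)$, for each $j$ and each $t\in\mathcal T(j,\dots,j)$.

In cohort $e$, each family has exactly one mean with second coordinate $\Delta q$ for every $j$ and every $q\in Q_e(j)$. The corresponding first coordinates are $4y_{\sigma_e(j),e}$ and $4y_{j1}$. Both families are therefore $\Delta$-separated, and their means match to within $4\varepsilon$. Let $\Theta\ge\Delta$, with $\Theta\le\Delta J^C$, bound the moduli of their second coordinates.

We now build two models in $\mathbb R^d$. Model A places the moving family in coordinates $(1,3)$. It places the frozen family in coordinates $(2,3)$, translated by $3\Theta$ along axis 3. Model B uses the same two positions with the families exchanged.

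Add to both models one state for each axis $3,\dots,r+1$. This state moves only along its axis, affinely in the design, with spread $2\Theta\sqrt r$. Add stationary states until there are $K$ in total, which is possible when $K\ge J^C$. Space the added states along axis 3 so that (C2) holds, and give every state weight $1/K$. All means have norm at most $K^C+4\max_{s,e}|y_{se}|$.

The selection subspaces are

$$
\mathcal U_A=\operatorname{span}(\mathbf e_1,\mathbf e_3,\dots,\mathbf e_{r+1}),\qquad
\mathcal U_B=\operatorname{span}(\mathbf e_2,\mathbf e_3,\dots,\mathbf e_{r+1}).
$$

To check (C3), let $u\in\mathcal U_A$ be a unit vector. If no added state moves by at least one along $u$, then $|u_i|<1/(2\Theta\sqrt r)$ for all $i\ge3$. It follows that $|u_1|\ge1/2$. Some state of the moving family shifts by $4$ along axis 1 and by at most $2\Theta$ along axis 3. Its shift along $u$ is at least $2-1=1$. The argument for model B is the same.

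In each cohort, index the components in order of their third coordinates. Even when this index is revealed with each observation, the Kullback–Leibler divergence between the models is at most $(4\varepsilon)^2/2$ per observation. Pinsker's inequality bounds the total variation distance between the full samples by $2\varepsilon\sqrt{nE}$.

Since $\|P_{\mathcal U_A}-P_{\mathcal U_B}\|_{\rm op}=1$, a successful estimator distinguishes the models with both error probabilities at most $1/4$. This requires total variation distance at least $1/2$, so $n\ge1/(16E\varepsilon^2)$. Letting $\varepsilon$ approach $\delta_J$ completes the proof. $\square$

### A.6 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proposition 1.** The cohort laws determine their unordered component means [2]. Let $\mathcal U'$ be the selection subspace of any relabeling, and take $v\perp\mathcal U'$. The array $(v^\top\mu_{es})$ has zero mismatch. Since $\delta_K>0$, it has zero spread, so $v\perp\mathcal U$. Hence $\mathcal U\subseteq\mathcal U'$.

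Projecting the means of one cohort onto $\mathcal U^\perp$ gives the multiset $\{m_s\}$, and therefore the evidence (2). The two sufficient conditions follow from Proposition 3(i) and (iii). $\square$

**Theorem 1.** The upper bounds follow from Proposition 2(i) together with Proposition 3(i) and (iii). For the lower bound, apply Proposition 2(ii) with $J=\lfloor K^{1/C}\rfloor$ and use Proposition 3(ii). The arrays of Appendix A.2 have bounded entries after normalization to spread one. The models of Appendix A.5 thus have all the additional properties stated in (ii).

It remains to show that almost every design falls under (i) or (ii). Let $Q=(p+1)(p+2)/2$ be the dimension of the space of quadratic polynomials. For almost every design, evaluation of this space at the design points has rank $\min(E,Q)$. If $E\ge Q$, such a design lies on no quadric. If $E<Q$, it is quadratically independent.

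We must therefore show that the designs lying on a convex quadric but on no ellipsoid form a null set. This set is semialgebraic, so it suffices to show that it has empty interior. Since $E\ge p+2$, every nonempty open set of designs contains one that affinely spans $\mathbb R^p$.

Suppose a nonzero convex quadratic $q$ vanishes on such a design. It must take a negative value, since otherwise its zero set would be a proper affine subspace. Convexity then gives $\nabla q(\kappa_e)\ne0$ for every $e$. For small $t>0$, the polynomial $q(x)+t\|x\|^2$ has a zero near each $\kappa_e$. These zeros form a nearby design on an ellipsoid. $\square$

**Corollary 1.** In (a), almost surely $L=\mathbb R^E$. The two rows $\mathbf e_1$ and $\mathbf 1-\mathbf e_1$ show that $\delta_2=0$, and Proposition 2(ii) applies.

For (b), we use the following theorem [15], [16]. For fixed $\gamma>0$ and $E\le(1-\gamma)p^2/4$ independent standard Gaussian points in $\mathbb R^p$, with probability tending to one there is $A\succeq0$ such that $\kappa_e^\top A\kappa_e=1$ for all $e$. On this event the design lies on a convex quadric. By Theorem 1(iii), it almost surely satisfies the hypothesis of (ii) and the upper bound in (iii). Identification follows from Proposition 1.

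In (c), the design almost surely lies on no quadric. A design with an interior cohort lies on no convex quadric, by Appendix A.3. Theorem 1(i) applies in both cases. $\square$
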